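\documentclass[fleqn,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{prob}{Problem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\RE}{\mathbb{R}}
\newcommand{\en}{\mathbf{e}_n}

\title{The Largest Gain Margin in Predictor Synthesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article determines how large the gain margin of an $n$-dimensional high-gain predictor can be when the gain is constant and the delay is normalized to one. Up to absolute constant factors, the optimum is $(b_0/n)^{n/2+1}$, where $b_0\approx2.196$ is the first zero of a hypergeometric function. The multiple-root tuning of Rojas-Ricca, Casta\~nos and Mondi\'e is shown to give only $(a_0/n)^{n+1}$, with $a_0\approx1.446$. The optimal order is reached by spreading the multiple root over Chebyshev nodes on a vertical line. We also find the exact limit, as $n\to\infty$, of the trade-off between the decay rate and the $n$th root of the gain margin. For plants whose only nonlinearity enters the last equation and depends on the output and the input, the results give the least number of sub-predictors for which every stage converges, with a sharp asymptotic constant.
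\end{abstract}

\section{Introduction}

An input delay can be compensated by feeding the controller with an estimate of the future state. A convenient source of such an estimate is a copy of the plant corrected by a delayed output error. When the delay is long, several copies are placed in cascade and each covers a part of it \citep{germani2002,najafi2013}. For triangular Lipschitz systems, the correction is usually of high-gain type \citep{ahmed2012,lei2016}. The gain must then be large enough to dominate the nonlinearity and small enough to tolerate the delay.

\citet{rojas2023} express this compromise through a single number, the \emph{gain margin} $\gamma_m$ of the error dynamics with unit delay. They tune the predictor by \emph{multiplicity-induced dominance} (MID), assigning a real dominant root of multiplicity $n+1$ \citep{rojas2022}, and obtain less restrictive conditions than those of \citet{ahmed2012} and \citet{lei2016}. Their computations show, however, that $\gamma_m$ falls quickly with the dimension $n$, and they infer an exponential decay. It is natural to ask what the true rate is, and how much of the decay is caused by the tuning.

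Related work does not answer these questions. \citet{middleton2007} bound the delay margin achievable by dynamic controllers, but their bounds impose no restriction on a chain of integrators. \citet{ozbay2021} give sufficient conditions for placing the poles of such a chain with a guaranteed delay margin. The sequential predictors of \citet{yu2026} exchange full state estimates and, in the output-feedback case, presuppose a convergent observer. Dominance has been established for multiple real roots \citep{mazanti2021,balogh2022}, for distinct real roots \citep{bedouhene2020}, and for double complex roots of second-order equations \citep{mazanti2020}. We know of no earlier estimate of the order of the best gain margin in dimension $n$.

The aim of this contribution is to find that order. With $\asymp$ denoting equality up to absolute constant factors, we prove that
\begin{displaymath}
 \sup_{L\in\RE^n}\gamma_m(L)\asymp\left(\frac{b_0}{n}\right)^{n/2+1}
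 \quad\text{whereas}\quad
 \gamma_m(L^\star)\asymp\left(\frac{a_0}{n}\right)^{n+1},
\end{displaymath}
where $L$ runs over the stabilizing constant gains and $L^\star$ is the MID gain. Thus, the decay is faster than exponential for every gain, yet the best margin is roughly the square root of the MID margin. The optimal order is attained by $n+1$ dominant roots placed at Chebyshev nodes on a vertical line. Moving that line to the left produces a family of gains that ends at $L^\star$. As $n\to\infty$, this family traces the optimal trade-off between the decay rate and $\gamma_m^{1/n}$.

Section~\ref{sec:problem} states the problem and collects the tools. Section~\ref{sec:margin} contains the tuning rule, the restrictions obeyed by every stabilizing gain, the main result, and its consequence for cascades. The trade-off with the decay rate is the subject of Section~\ref{sec:tradeoff}, and Section~\ref{sec:example} treats a planar example. The main result is proved in the text and the other statements in the appendix.

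\section{Preliminaries and Problem Formulation}\label{sec:problem}

\subsection{Notation}

The symbol $\norm{\cdot}$ stands for the Euclidean norm and the induced matrix norm, and $(f*g)(t)=\int_0^tf(t-\theta)g(\theta)\,\rd\theta$. The matrix $A\in\RE^{n\times n}$ has ones on the superdiagonal and zeros elsewhere, $C=[1,0,\dots,0]$, and $\en=[0,\dots,0,1]^\top$. The Chebyshev polynomial $T_d$ is defined by $T_d(\cos\theta)=\cos d\theta$. The letter $K$ denotes positive absolute constants, whose value may change between occurrences. In particular, $K$ never depends on $n$ or on the gain.

The sharp constants come from the entire function
\begin{equation}\label{eq:Psi}
 \Psi(a,b)=\sum_{i,j\ge0}\frac{(-a)^i(-b)^j}{i!\,j!\,(i+2j)!}\;.
\end{equation}
We write $a_0\approx1.4458$ for the first positive zero of $\Psi(a,0)=J_0(2\sqrt a)$, and $b_0\approx2.196$ for that of $\Psi(0,b)={}_0F_2(;\frac12,1;-b/4)$. Finally,
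\begin{displaymath}
 \mu_n=(b_0/n)^{n/2+1}\quad\text{and}\quad\mu_n^\star=(a_0/n)^{n+1}\;.
\end{displaymath}

\subsection{Problem statement}

Consider the plant
\begin{equation}\label{eq:plant}
 \dot x(t)=Ax(t)+\varphi(x(t),u(t-h))\;,\quad y(t)=Cx(t)\;,
\end{equation}
with $\varphi$ triangular and globally Lipschitz in $x$, uniformly in $u$. Split the delay into positive parts, $h=h_1+\dots+h_N$, and put $H_j=h_1+\dots+h_j$. A chain of sub-predictors is given by $\hat x^0=x$ and
\begin{equation}\label{eq:chain}
 \dot{\hat x}^j(t)=A\hat x^j(t)+\Lambda_jL^jC\left(\hat x^{j-1}(t)-\hat x^j(t-h_j)\right)+\varphi\left(\hat x^j(t),u(t-h+H_j)\right),
\end{equation}
for $j=1,\dots,N$, where $\Lambda_j=\operatorname{diag}(h_j^{-1},\dots,h_j^{-n})$ and $L^j\in\RE^n$. Every constant gain can be written as $\Lambda_jL^j$.

Let $e^j(t)=\hat x^j(t-H_j)-x(t)$ be the error of stage $j$. The dilated error $\varepsilon(t)=\Lambda_j^{-1}e^j(h_jt)$ satisfies
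\begin{equation}\label{eq:error}
 \dot\varepsilon(t)=A\varepsilon(t)-LC\varepsilon(t-1)+\kappa(\varepsilon(t),t)+w(t)
\end{equation}
with $L=L^j=[l_1,\dots,l_n]^\top$. Here $w(t)=h_jLCe^{j-1}(h_jt-h_j)$, and the $i$th component of $\kappa$ is $h_j^{i+1}$ times the increment of $\varphi_i$ between $x$ and $x+e^j$. The characteristic function and the resolvent of the linear part are
\begin{displaymath}
 D(s)=s^n+l(s)\eu^{-s}\;,\quad l(s)=l_1s^{n-1}+\dots+l_n\;,\quad R(s)=\left(sI-A+LC\eu^{-s}\right)^{-1}.
\end{displaymath}

\begin{defn}
The \emph{decay rate} of $L$ is $\alpha(L)=-\max\{\Re s\mid D(s)=0\}$, and $L$ is \emph{stabilizing} if $\alpha(L)>0$. The \emph{gain margin} $\gamma_m(L)$ of a stabilizing $L$ is the supremum of the numbers $\gamma$ for which~\eqref{eq:error} is input-to-state stable (ISS) with input $w$, uniformly over all $\kappa$ with
\begin{equation}\label{eq:sector}
 \norm{\kappa(\xi,t)}\le\gamma\norm{\xi}\;.
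\end{equation}
The maps $\kappa$ are taken continuous in $\xi$ and measurable in $t$.
\end{defn}

This is the best linear gain margin in the sense of \citet{rojas2023}. They show that $N\ge h\max\{\gamma_\Phi/\gamma,1\}$ equal stages solve the prediction problem whenever $\gamma$ is a valid margin, where $\gamma_\Phi$ is a Lipschitz constant derived from $\varphi$.

\begin{prob}
Find the order of $\sup_L\gamma_m(L)$ as a function of $n$, a gain that attains it, and the loss incurred when a decay rate is also prescribed.
\end{prob}

\subsection{Frequency-domain bounds on the gain margin}

Our lower bounds on $\gamma_m$ use the standard small-gain argument (cf.\ \citealp{hinrichsen1986}).

\begin{lem}\label{lem:small}
Let $0<\rho<\alpha(L)$ and $\gamma\sup_{\Re s=-\rho}\norm{R(s)}<1$. There is a constant $K'$, depending only on $L$, $\rho$ and $\gamma$, such that the solutions of~\eqref{eq:error} under~\eqref{eq:sector} satisfy
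\begin{displaymath}
 \norm{\varepsilon(t)}\le K'\Big(\eu^{-\rho t}\max_{-1\le\theta\le0}\norm{\varepsilon(\theta)}+\norm{w}_\infty\Big)\;,\quad t\ge0\;.
\end{displaymath}
\end{lem}

For the upper bounds, we say that a continuous periodic function $v:\RE\to\RE$ \emph{destabilizes} $L$ if~\eqref{eq:error}, with $w=0$ and $\kappa(\xi,t)=v(t)\xi_1\en$, has a nonzero periodic solution. Constant functions count as periodic. In that case $\gamma_m(L)\le\norm{v}_\infty$. As noted by \citet{rojas2023}, the constant $v=l_n$ has this property, since it creates a root at the origin. The next lemma is an exact form of parametric resonance.

\begin{lem}\label{lem:periodic}
Let $L$ be stabilizing and let $\omega>0$ satisfy $|D(3\iu\omega)|\ge9|D(\iu\omega)|$. Then $L$ is destabilized by some $v$ with $\norm{v}_\infty\le3|D(\iu\omega)|$.
\end{lem}

We also need a quantitative version of the fact that a polynomial with large oscillations has widely spread zeros. It reflects a known extremal property of the interval in potential theory (cf.\ \citealp{baernstein2011}). A proof is included for completeness.

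\begin{lem}\label{lem:cheb}
Let $W$ be a real monic polynomial of degree $d\ge3$ with simple zeros, all on the imaginary axis, and let $c>0$. Suppose that $|W|\ge2c^d$ somewhere between any two consecutive zeros. Then
\begin{equation}\label{eq:cheb}
 W(y)+2c^d\ge\bigg(\frac{y+\sqrt{y^2+4c^2}}{2}\bigg)^{d}\quad(y>0)
 \qquad\text{and}\qquad\sum_{\omega>0,\;W(\iu\omega)=0}\omega^2\ge dc^2\;.
\end{equation}
\end{lem}

\subsection{A comparison principle for root patterns}

By a \emph{kernel} we mean a continuous function $k$ on $[0,1]$ that is either positive on $(0,1]$ or identically zero. For any continuous $k$, let $g[k]$ be the solution on $[0,1]$ of
\begin{equation}\label{eq:volterra}
 tg'(t)+(k*g)(t)=0\;,\quad g(0)=1\;.
\end{equation}
The equation reads $g'(t)=-\int_0^1k(t-t\theta)g(t\theta)\,\rd\theta$. Hence, by Picard iteration and Gronwall's inequality, $g[k]$ exists, is unique, and depends continuously on $k$ in the uniform norm.

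\begin{defn}
A kernel $k$ is \emph{admissible} if $g[k]\ge0$ on $[0,1]$. It is \emph{critical} if, in addition, $g[k](1)=0$.
\end{defn}

To relate this notion to roots, take a real monic polynomial $p(s)=\prod_{j=1}^d(s-s_j)$ with $s_j=-\alpha_j+\iu\nu_j$. Let $g_p$ be the inverse Laplace transform of $s^{d-1}/p(s)$, and set
\begin{equation}\label{eq:kp}
 k_p(t)=-\sum_{j=1}^ds_j\eu^{s_jt}=\sum_{j=1}^d\eu^{-\alpha_jt}\left(\alpha_j\cos\nu_jt+\nu_j\sin\nu_jt\right).
\end{equation}
The identity
\begin{displaymath}
 \frac{\rd}{\rd s}\frac{s^d}{p(s)}=\frac{s^{d-1}}{p(s)}\sum_{j=1}^d\frac{-s_j}{s-s_j}
\end{displaymath}
is the Laplace transform of~\eqref{eq:volterra}, so $g_p=g[k_p]$. Note that $k_p$ is a kernel if every root is nonzero and has $\alpha_j\ge0$ and $|\nu_j|\le\pi/2$. The following is a comparison principle of Sturm type.

\begin{lem}\label{lem:comparison}
Let $k\ne0$ be admissible. Then $g[k]'<0$ on $(0,1]$, and every kernel $\tilde k\le k$ is admissible. If $\tilde k<k$ on $(0,1]$, then $g[\tilde k]>0$ on $[0,1]$.
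\end{lem}

When the roots are small, $k_p(t)$ is close to $a+2bt$ with $a=\sum\alpha_j$ and $b=\frac12\sum\nu_j^2$. The admissible kernels of this form can be described completely.

\begin{lem}\label{lem:front}
For $0\le a\le a_0$, the function $\Psi(a,\cdot)$ has a smallest nonnegative zero $B(a)$. The function $B$ is differentiable, with $-2\le B'\le-1$, $B(0)=b_0<9/4$ and $B(a_0)=0$. Moreover, for $a,b\ge0$:
\begin{enumerate}
\item[(a)] The kernel $a+2bt$ is admissible if, and only if, $a\le a_0$ and $b\le B(a)$.
\item[(b)] If $a\le a_0$ and some critical kernel is bounded above by $a+2bt$, then $b\ge B(a)$.
\end{enumerate}
\end{lem}

\begin{rem}
Real parts enter the pair $(a,b)$ linearly, and imaginary parts quadratically. A bound on $(a,b)$ therefore confines $n$ equal real roots to a distance of order $1/n$ from the origin, but allows complex roots to reach a distance of order $1/\sqrt n$. This is the reason for the gap between $\mu_n^\star$ and $\mu_n$.
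\end{rem}

\section{Optimal gain margins}\label{sec:margin}

\subsection{Designing the vector gain $L$}\label{sec:design}

Let $d=n+1$ and let $\alpha_\star\le1$ be the smallest zero of the Laguerre polynomial $\operatorname{Lag}_n$. The polynomial $q(\sigma)$ of \citet{rojas2023} is $n!\operatorname{Lag}_n(-\sigma)$, so their gain $L^\star$ is the one for which $(s+\alpha_\star)^d$ divides $D$. Borrowing the equiripple idea of classical filter design, we assign instead the roots of
\begin{equation}\label{eq:pattern}
 p_{\alpha,c}(s)=\prod_{j=1}^{d}\left(s+\alpha-2\iu c\cos\frac{(2j-1)\pi}{2d}\right).
\end{equation}
For $c>0$ this equals $2(\iu c)^dT_d\big((s+\alpha)/(2\iu c)\big)$. Since $n$ gains must assign $n+1$ roots, $\alpha$ and $c$ are linked by one scalar equation.

\begin{prop}\label{prop:design}
Let $0<\alpha\le\alpha_\star$. The equation $g_{p_{\alpha,c}}(1)=0$ has a smallest solution $c\ge0$. For $p=p_{\alpha,c}$, the roots have $|\Im s|<\pi/2$, the kernel $k_p$ is critical, and there is a unique $L=L^{\alpha}\in\RE^n$ such that $p$ divides $D$. For this gain,
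\begin{equation}\label{eq:factor}
 D(s)=p(s)\int_0^1g_p(t)\eu^{-st}\,\rd t\;,
\end{equation}
and the integral has no zeros in $\Re s\ge-\alpha$. In particular, $\alpha(L^\alpha)=\alpha$ and $L^{\alpha_\star}=L^\star$.
\end{prop}

We call $L^\alpha$ a \emph{Chebyshev gain}. Once $c$ is known, $l(s)$ is obtained by interpolating $-s^n\eu^s$ at the roots of $p$. For $c=0$, formula~\eqref{eq:factor} is the integral factorization used in the MID literature \citep{mazanti2021,balogh2022,rojas2022}.

\begin{prop}\label{prop:estimate}
We have $a_0\le d\alpha_\star\le a_0\eu^{\alpha_\star}$. If $0<d\alpha\le a_0$, then $dc^2\ge B(d\alpha)$. For $n\ge K$ and $0<\rho<\alpha\le\alpha_\star$, the gain $L^\alpha$ satisfies
\begin{equation}\label{eq:resolvent}
 \sup_{\Re s=-\rho}\norm{R(s)}\le\frac{K}{\max\left\{(\alpha-\rho)^{d},\;d(\alpha-\rho)c^n\right\}}\;.
\end{equation}
\end{prop}

\subsection{Restrictions on every stabilizing gain}

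We now let $L$ be any stabilizing gain. As in the Hermite--Biehler criterion, we split the characteristic function by parity:
\begin{displaymath}
 F(s)=\eu^sD(s)\;,\quad E(s)=\frac{F(s)+(-1)^nF(-s)}{2}=s^n\cosh s+l_2s^{n-2}+l_4s^{n-4}+\cdots\;.
\end{displaymath}

\begin{lem}\label{lem:structure}
Let $L$ be stabilizing. The zeros of $E$ are simple and lie on the imaginary axis. Exactly $n+2$ of them have $|s|\le\pi$, and these have $|s|\le\pi/2$. Let $P$ be the monic polynomial with these $n+2$ zeros, and let $Q=E/P$.
\begin{enumerate}
\item[(a)] On the imaginary axis $|E|\le|D|$, with equality somewhere between any two consecutive zeros of $E$.
\item[(b)] We have $\pi^{-2}\le Q(\iu\omega)\le1/2$ for $|\omega|\le\pi$, and $\pi^{-2}\le Q(y)\le\pi^2/4$ for $0\le y\le1$.
\item[(c)] With $l_{-1}=l_0=1$, the gains satisfy $0<l_{j+2}\le2l_j$ and $l_{2j+1}\le2l_{2j}$. Also, $|D(\iu\omega)|\ge\omega^n/4$ for $\omega\ge\pi$.
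\item[(d)] If a real monic polynomial divides $F$, or divides $E$, then the quotient has nonnegative Taylor coefficients.
\end{enumerate}
\end{lem}

Let $0<\omega_1<\omega_2<\dots<\Omega$ be the positive numbers $\omega$ with $P(\iu\omega)=0$. The next lemma shows that the comparison principle applies to all stabilizing gains, however they were designed.

\begin{lem}\label{lem:budget}
Let $L$ be stabilizing.
\begin{enumerate}
\item[(a)] We have $\sum_j\omega_j\sin\omega_j\le b_0$ and $\sum_{\omega_j<\Omega}\omega_j^2\le b_0-\Omega^2/4$.
\item[(b)] Let $0<r\le1/10$ and let $p$ be the monic polynomial whose roots are those of $D$ in $|s|<r$, with multiplicity. Then $k_p$ is admissible.
\end{enumerate}
\end{lem}

A first consequence has an explicit constant. Note that $1/D$ is the transfer function from $w_n$ to $\varepsilon_1$. It is also the transfer function from a matched disturbance to the output of $n$ integrators under delayed static state feedback.

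\begin{prop}\label{prop:hinf}
For $n\ge3$, every stabilizing gain satisfies
\begin{displaymath}
 \sup_{\omega\in\RE}\frac{1}{|D(\iu\omega)|}\ge\frac18\left(\frac{n+2}{b_0}\right)^{n/2+1}.
\end{displaymath}
\end{prop}

\subsection{The order of the largest gain margin}

\begin{thm}[Main result]\label{thm:main}
There is an absolute constant $K$ such that, for every $n\ge1$:
\begin{enumerate}
\item[(i)] Every stabilizing $L\in\RE^n$ is destabilized by some $v$ with $\norm{v}_\infty\le K\mu_n$. Hence, $\gamma_m(L)\le K\mu_n$.
\item[(ii)] The Chebyshev gain with $\alpha=(n+1)^{-2}$ satisfies $\gamma_m(L^\alpha)\ge\mu_n/K$.
\item[(iii)] The MID gain satisfies $\mu_n^\star/K\le\gamma_m(L^\star)\le l_n^\star\le K\mu_n^\star$.
\end{enumerate}
\end{thm}

\begin{proof}[Proof of the main result]
A stabilizing gain has a positive margin by Lemma~\ref{lem:small}. It is destabilized by $v=l_n$, and $l_n\le2^n$ by Lemma~\ref{lem:structure}(c). Any finite number of dimensions can therefore be absorbed in $K$, and we assume that $n\ge5$ is large.

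(i) The ratio $|D(\iu\omega)|/\omega^2$ tends to infinity as $\omega\to0$ and as $\omega\to\infty$. Let $M>0$ be its minimum over $\omega>0$, attained at $\omega_*$. By minimality, $|D(3\iu\omega_*)|\ge9|D(\iu\omega_*)|$. Lemma~\ref{lem:periodic} gives a destabilizing $v$ with
\begin{equation}\label{eq:vM}
 \gamma_m(L)\le\norm{v}_\infty\le3M\omega_*^2\;.
\end{equation}

We first bound $M$. Define the polynomials
\begin{equation}\label{eq:P1}
 P_1(s)=\frac{P(s)}{s^2+\omega_1^2}\quad\text{and}\quad P_2(s)=\frac{P_1(s)}{s^2+\Omega^2}\;,
\end{equation}
of degrees $n$ and $n-2$. Each gap between consecutive zeros of $P_1$ contains a segment $\pm\iu(\omega_j,\omega_{j+1})$ with $j\ge1$. By Lemma~\ref{lem:structure}(a), it contains a point $\iu\eta$ with $\omega_1<|\eta|<\Omega$ and $|E(\iu\eta)|=|D(\iu\eta)|\ge M\eta^2$. Since $Q(\iu\eta)\le1/2$,
\begin{equation}\label{eq:gaps}
 |P_1(\iu\eta)|\ge2M\quad\text{and}\quad|P_2(\iu\eta)|\ge2M/\Omega^2\;.
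\end{equation}
Apply Lemma~\ref{lem:cheb} to $P_2$ with $c^{n-2}=M/\Omega^2$. Together with Lemma~\ref{lem:budget}(a), this gives
\begin{equation}\label{eq:M}
 M\le\Omega^2\left(\frac{b_0-\Omega^2/4}{n-2}\right)^{n/2-1}\le K\Omega^2\eu^{-n\Omega^2/30}\left(\frac{b_0}{n}\right)^{n/2-1},
\end{equation}
where we used $(n-2)/(8b_0)\ge n/30$. In particular, $M\le K(b_0/n)^{n/2}$.

Next we locate $\omega_*$. If $\omega_*\ge\pi$, then Lemma~\ref{lem:structure}(c) gives $M\ge\pi^{n-2}/4$, which is impossible for large $n$. If $2\Omega\le\omega_*<\pi$, then
\begin{displaymath}
 M\omega_*^2\ge|E(\iu\omega_*)|\ge\pi^{-2}|P(\iu\omega_*)|\ge\pi^{-2}(\omega_*/2)^{n+2}\;,
\end{displaymath}
so $\omega_*^2\le4(4\pi^2M)^{2/n}\le K/n$. In all cases, $\omega_*<\pi$ and $\omega_*^2\le4\Omega^2+K/n$. Writing $x=n\Omega^2$ in~\eqref{eq:M}, we obtain
\begin{displaymath}
 M\omega_*^2\le Kx(x+1)\eu^{-x/30}\mu_n\le K\mu_n\;.
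\end{displaymath}
The claim follows from~\eqref{eq:vM}.

(ii) Here $d\alpha=1/d<a_0$, so $\alpha<\alpha_\star$. Proposition~\ref{prop:estimate} and Lemma~\ref{lem:front} give $c^2\ge(b_0-2/d)/d$, whence $c^n\ge(b_0/n)^{n/2}/K$. For $\rho=\alpha/2$, we have $d(\alpha-\rho)c^n=c^n/(2d)\ge\mu_n/K$. Now use~\eqref{eq:resolvent} and Lemma~\ref{lem:small}.

(iii) By Proposition~\ref{prop:estimate}, $d\alpha_\star\le\eu a_0$ and $(a_0/d)^d\le\alpha_\star^d\le\eu^{d\alpha_\star}(a_0/d)^d$. Thus, $\alpha_\star^d\asymp\mu_n^\star$. Since $0\le g_p\le1$, formula~\eqref{eq:factor} gives $l_n^\star=D(0)\le\alpha_\star^d$. For $\rho=\alpha_\star/d$, we have $(\alpha_\star-\rho)^d\ge\alpha_\star^d/4$. The lower bound follows again from~\eqref{eq:resolvent} and Lemma~\ref{lem:small}.
\end{proof}

\subsection{Cascading sub-predictors}

The rule $N\ge h\gamma_\Phi/\gamma_m$ is only sufficient. It ignores the triangular structure of $\kappa$, and it measures $\kappa$ in the coordinates for which the delay is one. There is, however, a class of plants for which Theorem~\ref{thm:main} gives a necessary condition that is independent of these choices, namely
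\begin{equation}\label{eq:class}
 y^{(n)}(t)=\varphi_n(y(t),u(t-h))\;,\quad|u(t)|\le1\;,\quad|\varphi_n(y,u)-\varphi_n(\tilde y,u)|\le\gamma|y-\tilde y|\;.
\end{equation}
Let $N_{\min}$ be the least $N$ for which delays $h_j$ and gains $L^j$ exist such that all the errors $e^1,\dots,e^N$ of~\eqref{eq:chain} tend to zero, for every plant~\eqref{eq:class}, every input and all initial conditions. Let $N^\star$ be defined in the same way under the restriction $L^j=L^\star$ for all $j$.

\begin{cor}\label{cor:chain}
For all $n\ge1$, $h>0$ and $\gamma>0$,
\begin{displaymath}
 h\left(\frac{\gamma}{K\mu_n}\right)^{1/n}\le N_{\min}\le\left\lceil h\left(\frac{K\gamma}{\mu_n}\right)^{1/n}\right\rceil,
\end{displaymath}
and the same holds for $N^\star$ with $\mu_n^\star$ in place of $\mu_n$. Hence, as $n\to\infty$ and uniformly in $h$ and $\gamma$,
\begin{displaymath}
 N_{\min}=\left\lceil(1+o(1))\,h\gamma^{1/n}\sqrt{n/b_0}\,\right\rceil
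 \quad\text{and}\quad
 N^\star=\left\lceil(1+o(1))\,h\gamma^{1/n}\,n/a_0\right\rceil.
\end{displaymath}
\end{cor}

The upper bound uses identical stages. Unequal delays and stage-dependent gains therefore do not improve the leading term.

\section{Trade-offs between decay rate and gain margin}\label{sec:tradeoff}

The gain in Theorem~\ref{thm:main}(ii) has a decay rate of order $n^{-2}$, while the rate of $L^\star$ is asymptotic to $a_0/n$. The function $B$ of Lemma~\ref{lem:front} describes the whole range between them.

\begin{thm}\label{thm:front}
The following statements hold.
\begin{enumerate}
\item[(i)] Let $0\le a<a_0$. There is a constant $K_a$, depending only on $a$, such that for all large $n$ the Chebyshev gain with $\alpha=a/n+2(n+1)^{-2}$ satisfies
\begin{displaymath}
 \gamma_m(L^\alpha)\ge\gamma:=\frac{1}{K_a}\left(\frac{B(a)}{n}\right)^{n/2+1}.
\end{displaymath}
For this $\gamma$ and $w=0$, all solutions of~\eqref{eq:error} under~\eqref{eq:sector} decay exponentially at a rate larger than $a/n$.
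\item[(ii)] Let $a\ge0$. Suppose that, for infinitely many $n$, we are given stabilizing gains $L_{(n)}\in\RE^n$ with $\alpha(L_{(n)})\ge a/n$. Then $a\le a_0$ and
\begin{displaymath}
 \limsup_{n\to\infty}\;n\,\gamma_m(L_{(n)})^{2/n}\le B(a)\;.
\end{displaymath}
\end{enumerate}
Consequently, for $0\le a<a_0$,
\begin{displaymath}
 \lim_{n\to\infty}n\Big(\sup\left\{\gamma_m(L)\mid L\in\RE^n\text{ stabilizing},\ \alpha(L)\ge a/n\right\}\Big)^{2/n}=B(a)\;.
\end{displaymath}
\end{thm}

Part (ii) asks for the rate $a/n$ only in the unperturbed system, whereas part (i) guarantees it under perturbations. The two requirements thus lead to the same limiting curve. Some of its values are $B(0)\approx2.196$, $B(0.5)\approx1.414$ and $B(1)\approx0.655$.

The MID gain lies at the endpoint $(a_0,0)$, so its decay rate is asymptotically optimal. However, giving up any fixed fraction of that rate raises the margin from $n^{-n+o(n)}$ to $n^{-n/2+o(n)}$.

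\section{Illustrative example}\label{sec:example}

Spreading the roots is useful even for $n=2$. \citet{rojas2023} study a planar example of \citet{ahmed2012} with $h=0.25$ and $\gamma_\Phi=1.1$. They certify the margin $0.0673$ for $L^\star$, which leads to five sub-predictors. No sharper analysis of that gain can give a margin above $l_2^\star\approx0.0791$.

Take instead $L=[0.8,\,0.2]^\top$. Its characteristic function has roots near $-0.37$ and $-0.34\pm1.01\iu$, close to a pattern of the form~\eqref{eq:pattern}. The polynomial $s^2+0.8s+0.2$ is Hurwitz. The only crossing frequency is the positive solution $\omega_c\approx0.835$ of $\omega^4=0.64\omega^2+0.04$, and the first crossing occurs at the delay $\arctan(4\omega_c)/\omega_c\approx1.53$. Hence, $L$ is stabilizing.

Put $x=\omega^2$. For $x\le3$, the bounds $\cos\omega\le1-x/2+x^2/24$ and $\omega\sin\omega\le x-x^2/6+x^3/120$ give
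\begin{align*}
 |D(\iu\omega)|^2&=x^2+0.64x+0.04-0.4x\cos\omega-1.6x\,\omega\sin\omega\\
 &\ge0.04+0.24x-0.4x^2+0.21x^3\ge0.04+0.045x\;.
\end{align*}
In the same range, the Frobenius norm yields $|D(\iu\omega)|^2\norm{R(\iu\omega)}^2\le1.68+2x$. Thus, $\norm{R(\iu\omega)}\le1/0.15$. For $x\ge3$, a Neumann series gives $\norm{R(\iu\omega)}\le1/(\sqrt3-\sqrt{1.68})<3$. Lemma~\ref{lem:small} with small $\rho$ now shows that $\gamma_m(L)\ge0.15$. Since $h\gamma_\Phi/0.15<2$, two sub-predictors are enough to guarantee convergence.

\section{Conclusions}

For unit delay, we have determined the largest gain margin of a constant-gain predictor up to absolute constant factors, and we have given a tuning rule that attains it. The rule requires the solution of one scalar equation and contains the MID tuning as an extreme case. For large dimensions, MID has the best decay rate, but its margin is roughly the square of the best one.

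We have not optimized the constants $K$, and the converse in Theorem~\ref{thm:front} is sharp only at the level of $n$th roots. The number of sub-predictors has been determined for the class~\eqref{eq:class}. For general triangular nonlinearities, the gain margin provides only a sufficient number.

\appendix
\section{Proofs}

\begin{proof}[Proof of Lem.~\ref{lem:small}]
Write $\varepsilon=\varepsilon_{\mathrm f}+X*(\kappa+w)$, where $\varepsilon_{\mathrm f}$ is the free response and $X$ is the fundamental matrix, whose Laplace transform is $R$. Both decay exponentially at a rate larger than $\rho$. Let $\norm{f}_T^2=\int_0^T\eu^{2\rho t}\norm{f(t)}^2\rd t$, let $S=\sup_{\Re s=-\rho}\norm{R(s)}$, and let $m$ be the uniform norm of the initial function. Causality and Plancherel's theorem give
\begin{displaymath}
 \norm{\varepsilon}_T\le K'm+S\left(\gamma\norm{\varepsilon}_T+\norm{w}_T\right).
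\end{displaymath}
Since $\gamma S<1$, we get $\norm{\kappa+w}_T\le K'(m+\norm{w}_T)$ after enlarging $K'$. The Cauchy--Schwarz inequality applied to the convolution then gives $\eu^{\rho T}\norm{\varepsilon(T)}\le K'(m+\norm{w}_T)$. Finally, $\norm{w}_T\le\eu^{\rho T}\norm{w}_\infty/\sqrt{2\rho}$.
\end{proof}

\begin{proof}[Proof of Lem.~\ref{lem:periodic}]
Put $\zeta=D(\iu\omega)/(D(\iu\omega)-D(3\iu\omega))$. Then $|\zeta|\le1/8$ and $\zeta D(3\iu\omega)=-(1-\zeta)D(\iu\omega)$. Define
\begin{displaymath}
 z(t)=\Im\left((1-\zeta)\eu^{\iu\omega t}+\zeta\eu^{3\iu\omega t}\right)=\sin(\omega t)\left(1+2\Re(\zeta\eu^{2\iu\omega t})\right).
\end{displaymath}
We have
\begin{align*}
 z^{(n)}(t)+\sum_{j=1}^nl_jz^{(n-j)}(t-1)&=\Im\left((1-\zeta)D(\iu\omega)(\eu^{\iu\omega t}-\eu^{3\iu\omega t})\right)=v(t)z(t)\;,\\
 \text{where}\quad v(t)&=-\frac{2\Re\left((1-\zeta)D(\iu\omega)\eu^{2\iu\omega t}\right)}{1+2\Re(\zeta\eu^{2\iu\omega t})}\;.
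\end{align*}
The numerator has modulus at most $\frac94|D(\iu\omega)|$ and the denominator is at least $\frac34$. The periodic solution is given by $\varepsilon_1=z$ and $\varepsilon_{j+1}(t)=\dot\varepsilon_j(t)+l_jz(t-1)$.
\end{proof}

\begin{proof}[Proof of Lem.~\ref{lem:cheb}]
The real polynomial $\iu^{-d}W(\iu\omega)$ takes every value in $(-2c^d,2c^d)$ at $d$ real points. Hence, for $0<\theta<\pi$, the zeros $z_j(\theta)$ of $W-2(\iu c)^d\cos\theta$ lie on a bounded part of the imaginary axis. For $\Re s>0$ define, with the principal logarithm,
\begin{displaymath}
 f(s)=\exp\bigg(\frac{1}{\pi d}\int_0^\pi\sum_{j=1}^d\log\big(s-z_j(\theta)\big)\,\rd\theta\bigg).
\end{displaymath}
Then $f$ is analytic, $|\arg f|<\pi/2$, and $f(s)/s\to1$ as $s\to\infty$. Also $|f|\ge c$, because $\int_0^\pi\log|\zeta-2\cos\theta|\,\rd\theta\ge0$ for every complex $\zeta$ by Jensen's formula.

It follows that $\Re(f-c^2/f)=(1-c^2/|f|^2)\Re f\ge0$. An analytic function with nonnegative real part on the right half-plane that is asymptotic to $s$ has real part at least $\Re s$, by the Herglotz representation. Therefore, $|f(y)|-c^2/|f(y)|\ge y$ for $y>0$. Solving for $|f(y)|$ and using $|f(y)|^d\le W(y)+2c^d$ gives the first inequality. The second follows by comparing the terms of order $y^{d-2}$ as $y\to\infty$.
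\end{proof}

\begin{proof}[Proof of Lem.~\ref{lem:comparison}]
Write $g=g[k]$ and $\tilde g=g[\tilde k]$. Since $g\ge0$ and $g(0)=1$, we have $k*g>0$ on $(0,1]$. Thus $g'<0$ there, and $g>0$ on $[0,1)$.

Let $\tilde k<k$ on $(0,1]$ and suppose that $\tilde g$ has a first zero $\tau\le1$. The number $m=\sup_{[0,\tau)}\tilde g/g\ge1$ is finite, because either $g(\tau)>0$, or $\tau=1$ and $g'(1)<0$. The function $z=mg-\tilde g$ is nonnegative on $[0,\tau]$, and
\begin{displaymath}
 tz'=-m(k-\tilde k)*g-\tilde k*z<0\quad\text{on }(0,\tau]\;.
\end{displaymath}
Hence, $z/g>0$ on $[0,\tau)$. Its limit at $\tau$ is $m$ if $g(\tau)>0$, and $z'(1)/g'(1)>0$ otherwise. So $z/g=m-\tilde g/g$ has a positive infimum, contrary to the definition of $m$. This proves the last claim. If only $\tilde k\le k$, apply that claim to $\theta\tilde k$ and let $\theta\uparrow1$.
\end{proof}

\begin{proof}[Proof of Lem.~\ref{lem:front}]
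The function $g(t)=\Psi(at,bt^2)$ has Laplace transform $s^{-1}\exp(-a/s-b/s^2)$. Differentiating the transform shows that $g=g[a+2bt]$ and that
\begin{equation}\label{eq:partials}
 \partial_a\Psi(a,b)=-\int_0^1g(t)\,\rd t\;,\quad\partial_b\Psi(a,b)=-\int_0^1(1-t)g(t)\,\rd t\;.
\end{equation}
For $b=0$ we have $g(t)=J_0(2\sqrt{at})$, so the constant kernel $a$ is admissible exactly when $a\le a_0$. Also, $\Psi(0,9/4)\le1-9/8+27/256<0$.

By Lemma~\ref{lem:comparison} and continuity, the set of $b\ge0$ for which $a+2bt$ is admissible is empty if $a>a_0$. Otherwise, it is an interval $[0,B(a)]$ with $B(a)<9/4$. The same lemma gives $\Psi(a,b)>0$ for $b<B(a)$. Furthermore, $\Psi(a,B(a))=0$, since otherwise $g>0$ on $[0,1]$ and $b$ could be increased. So $B(a)$ is the smallest nonnegative zero of $\Psi(a,\cdot)$, and (a) holds.

By~\eqref{eq:partials}, this zero is simple, and the implicit function theorem gives $B'=-\int_0^1g/\int_0^1(1-t)g$. As $g$ is nonnegative and nonincreasing, $\frac12\int_0^1g\le\int_0^1(1-t)g\le\int_0^1g$. Thus, $-2\le B'\le-1$.

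For (b), suppose that $b<B(a)$. A kernel bounded by $a+2bt$ is then smaller than the admissible kernel $a+2B(a)t$ on $(0,1]$. By Lemma~\ref{lem:comparison}, it is not critical.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:design}]
For $c=0$ we have $g_p(t)=\eu^{-\alpha t}\operatorname{Lag}_n(\alpha t)$. If $\alpha=\alpha_\star$, then $c=0$ is the required solution and the kernel is critical.

If $\alpha<\alpha_\star$, then $g_p>0$ on $[0,1]$ for $c=0$. Let $\bar c$ be the value of $c$ at which the largest imaginary part of a root is $\pi/2$. For $0\le c\le\bar c$, the function $k_p$ is a kernel. At $c=\bar c$, we have $k_p\ge k_q$ with $q=(s+\alpha)^2+\pi^2/4$, and $g_q(1)=-2\alpha\eu^{-\alpha}/\pi<0$. By Lemma~\ref{lem:comparison}, $k_p$ is then not admissible. Hence, there is a first $c<\bar c$ at which $\min_{[0,1]}g_p=0$. For this $c$ the kernel is admissible, so $g_p$ is strictly decreasing and its zero is at $t=1$.

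The function $g_p(1+\cdot)$ solves the differential equation with characteristic polynomial $p$ and vanishes at zero. Its Laplace transform is therefore $-l(s)/p(s)$ for a real polynomial $l$ of degree at most $d-2=n-1$. It follows that $\int_0^1g_p(t)\eu^{-st}\rd t=(s^n+l(s)\eu^{-s})/p(s)$, which is~\eqref{eq:factor}. Uniqueness holds because $p$ divides no nonzero polynomial of degree less than $n$.

Since $g_p$ is strictly decreasing, $d\ge2$ and $\alpha\le1$, we have for $0<t\le1$
\begin{displaymath}
 -tg_p'(t)>g_p(t)\int_0^tk_p=g_p(t)\sum_{j=1}^d\left(1-\eu^{-\alpha t}\cos\nu_jt\right)\ge\alpha t\,g_p(t)\;.
\end{displaymath}
Thus, $\psi=-(\eu^{\alpha t}g_p)'$ is a probability density on $[0,1]$, positive on $(0,1]$. Denote the integral in~\eqref{eq:factor} by $G(s)$ and put $z=s+\alpha$. Integration by parts gives
\begin{equation}\label{eq:parts}
 zG(s)=\int_0^1\psi(t)\left(1-\eu^{-zt}\right)\rd t\;.
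\end{equation}
The right-hand side has positive real part if $\Re z\ge0$ and $z\ne0$. Finally, $G(-\alpha)>0$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:estimate}]
For $\alpha=\alpha_\star$, the critical kernel is $d\alpha_\star\eu^{-\alpha_\star t}$. Comparison with constant kernels gives $d\alpha_\star\eu^{-\alpha_\star}\le a_0\le d\alpha_\star$. For general $\alpha$, we have $\sum_j\nu_j^2=2dc^2$ and $|\nu_j|\le\pi/2$. So~\eqref{eq:kp} yields
\begin{displaymath}
 \frac{4}{\eu\pi}dc^2t\le k_p(t)\le d\alpha+2dc^2t\;.
\end{displaymath}
By Lemma~\ref{lem:front}, $dc^2\le K$, and $dc^2\ge B(d\alpha)$ when $d\alpha\le a_0$. Since also $d\alpha\le K$, we get $k_p\le K$. Then~\eqref{eq:volterra} gives $|g_p'|\le K$, and so $\psi\le K$.

We claim that
\begin{equation}\label{eq:G}
 |G(s)|\ge\frac{1}{K(1+|s|)}\quad\text{for }-\alpha\le\Re s\le0\;.
\end{equation}
If $|\Im s|\le1$, then $\Re G(s)\ge\cos(1)\int_0^1g_p\ge1/K$, because $g_p(t)\ge\max\{1-Kt,0\}$. If $|\Im s|\ge1$ and $0<\delta<1$, the set of $t\in[0,1]$ where $1-\cos(t\Im s)\le\delta$ has measure at most $K\sqrt\delta$. For a small absolute $\delta$, this set carries at most half of the mass of $\psi$. Outside it, $\Re(1-\eu^{-zt})\ge\delta$. By~\eqref{eq:parts}, $|zG(s)|\ge\delta/2$, and~\eqref{eq:G} follows.

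The gains are positive by Lemma~\ref{lem:structure}(c), and
\begin{displaymath}
 \sum_jl_j\le\eu D(1)\le\eu\,p(1)\le\eu^{1+d\alpha+dc^2}\le K\;.
\end{displaymath}
Solving the equations that define $R(s)$ row by row gives
\begin{displaymath}
 R_{ij}(s)=\frac{D_{i-1}(s)\,s^{n-j}}{D(s)}-\begin{cases}s^{i-1-j}&\text{if }j<i\\0&\text{otherwise}\end{cases}\;,
 \quad D_m(s)=s^m+\eu^{-s}\sum_{j=1}^ml_js^{m-j}\;.
\end{displaymath}
Let $\Re s=-\rho$. There are three ranges.
\begin{itemize}
\item If $|s|\le1/2$, then $\sum_m|D_m(s)|\le K$, and~\eqref{eq:G} gives $\norm{R(s)}\le K/|p(s)|+2$.
\item If $|s|\ge2+\eu\norm{L}$, a Neumann series gives $\norm{R(s)}\le1$.
\item In the remaining range, $|p(s)|\ge4^{-d}$ for large $n$, since the roots of $p$ have modulus at most $K/\sqrt n$. Hence, $\norm{R(s)}\le K^n$.
\end{itemize}
Because $|p(-\rho)|\le(K/\sqrt n)^d$, for large $n$ all three bounds are at most $K/\min_{\Re s=-\rho}|p(s)|$.

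It remains to bound this minimum. It is clearly at least $(\alpha-\rho)^d$. For $\zeta=\cos(\theta+\iu\tau)$ with $\theta,\tau$ real, we have $|T_d(\zeta)|\ge\sinh(d|\tau|)\ge d\sinh|\tau|\ge d|\Im\zeta|$. For $c>0$, taking $\zeta=(s+\alpha)/(2\iu c)$ gives $|p(s)|\ge d(\alpha-\rho)c^n$.
\end{proof}

\begin{proof}[Proof of Lem.~\ref{lem:structure}]
The function $\eu^{-s/2}F(s)$ is entire of exponential type and polynomially bounded on the imaginary axis. As $l\ne0$, it has the same type $1/2$ along both real half-axes. The factorization theorem for the Cartwright class \citep[Lecture~17]{levin1996} therefore gives
\begin{equation}\label{eq:product}
 F(s)=F(0)\,\eu^{s/2}\lim_{r\to\infty}\prod_{|s_j|<r}\left(1-\frac{s}{s_j}\right),
\end{equation}
where the $s_j$ are the roots of $D$. We have $F(0)>0$, since $F$ has no zeros on $[0,\infty)$.

By~\eqref{eq:product}, $|F(s)|>|F(-s)|$ for $\Re s>0$, so the zeros of $E$ are imaginary. Also, $\arg F(\iu\omega)$ has derivative at least $1/2$. Now $E(\iu\omega)$ equals $\Re F(\iu\omega)$ for even $n$ and $\iu\Im F(\iu\omega)$ for odd $n$. Hence, the zeros are simple and (a) holds.

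After removal of the factor $s$ when $n$ is odd, $E$ is an entire function of $s^2$ of order $1/2$. By Hadamard's theorem, it is a positive multiple of $\prod(1+s^2/\omega^2)$, taken over the $\omega>0$ with $E(\iu\omega)=0$. This product and~\eqref{eq:product}, with conjugate roots grouped together, prove (d).

Write $F=\sum f_js^j$. By~\eqref{eq:product}, all $f_j$ are positive and $F$ is a locally uniform limit of Hurwitz polynomials. The Hurwitz matrix of a Hurwitz polynomial with positive coefficients has nonnegative minors \citep{kemperman1982}. The minors of order two give, in the limit,
\begin{displaymath}
 f_{j-1}f_{j+2}\le f_jf_{j+1}\;,\quad j\ge1\;.
\end{displaymath}
Here $f_{n-j}=l_j$, $f_n=f_{n+1}=1$ and $f_{n+2}=1/2$. Thus, $f_j/f_{j+2}$ is nondecreasing and equals $2$ at $j=n$, which gives $l_{j+2}\le2l_j$. Similarly, $f_{j-1}/f_j\le f_{j+1}/f_{j+2}$ gives $l_{2j+1}\le2l_{2j}$.

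For $\omega\ge\sqrt2$, the real and imaginary parts of $l(\iu\omega)/(\iu\omega)^n$ are therefore alternating sums with nonincreasing terms. They lie in $[-2/\omega^2,0]$ and $[-2/\omega,0]$, respectively. For $\omega\ge\pi$, the modulus is less than $3/4$, which completes (c). For $\omega\ge\pi/2$, we obtain $E(\iu\omega)/(\iu\omega)^n\le\cos\omega$. So $E(\iu\omega)\ne0$ on $(\pi/2,\pi]$, and $|E(\iu\pi)|\ge\pi^n$.

For $s=x+\iu y$ with $|s|=\pi$, we have $x^2\ge(\pi-|y|)^2\ge\sin^2y$, whence $|\cosh s|^2=\sinh^2x+\cos^2y\ge1$. On the other hand, $\sum_{j\ge1}l_{2j}\pi^{-2j}\le\sum_{j\ge1}(2/\pi^2)^j<1$. By Rouch\'e's theorem, $E$ has as many zeros in $|s|\le\pi$ as $s^n\cosh s$, namely $n+2$.

Finally, $Q(s)=Q(0)\prod_{\omega>\pi}(1+s^2/\omega^2)$. Both $P$ and $Q$ have nonnegative coefficients, and the coefficient of $s^{n+2}$ in $PQ$ is $1/2$. Thus, $Q(0)\le1/2$. The function $Q(\iu\omega)$ is positive and decreasing on $[0,\pi]$, and $Q(\iu\pi)=|E(\iu\pi)|/|P(\iu\pi)|\ge\pi^{-2}$. Since $1+\omega^{-2}\le(1-\pi^2/\omega^2)^{-1}$ for $\omega>\pi$, we also have $Q(0)\le Q(y)\le Q(0)^2/Q(\iu\pi)\le\pi^2/4$ on $[0,1]$. This proves (b).
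\end{proof}

\begin{proof}[Proof of Lem.~\ref{lem:budget}]
We treat the two parts together. In case (a), let $q_j=s^2+\omega_j^2$ and $Z=E$. In case (b), let the $q_j$ be the real monic irreducible factors of $p$, and let $Z=F$. Put $p_j=q_1\cdots q_j$ and $m=\deg p_j$. Integration over a large circle gives
\begin{displaymath}
 g_{p_j}(1)=\frac{1}{2\pi\iu}\oint\frac{s^{m-1}\eu^s}{p_j(s)}\,\rd s=\frac{1}{2\pi\iu}\oint s^{m-n-1}\frac{Z(s)}{p_j(s)}\,\rd s\;.
\end{displaymath}
Indeed, the terms of $Z$ that contain gains contribute a rational integrand of order $O(s^{-2})$. In case (a), $p_j$ is even, so $\eu^s$ may be replaced by $\cosh s$. The last integral is a Taylor coefficient of $Z/p_j$ if $m\le n$, and zero otherwise. By Lemma~\ref{lem:structure}(d), $g_{p_j}(1)\ge0$.

We show by induction that $g_{p_j}\ge0$ on $[0,1]$, starting from $p_0=1$ and $g_{p_0}=1$. By~\eqref{eq:volterra},
\begin{displaymath}
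 -tg_{p_j}'=\sum_{i\le j}\phi_{ij}*g_{p_{j-1}}\;,
\end{displaymath}
where the Laplace transform of $\phi_{ij}$ is that of $k_{q_i}$ multiplied by $s^{\deg q_j}/q_j(s)$.

In case (a), $\phi_{ij}=2\omega_i^2\cos(\omega_i\cdot)*\cos(\omega_j\cdot)$, which is nonnegative on $[0,1]$. In case (b), write $q_i=s^2+\sigma s+\tau$, or $q_i=s+\sigma$ and $\tau=0$. Then $\sigma,\tau\ge0$ and
\begin{displaymath}
 \phi_{ij}(t)=\sigma g_{q_iq_j}(t)+2\tau\int_0^tg_{q_iq_j}\;.
\end{displaymath}
The polynomial $q_iq_j$ has at most four roots, each of modulus less than $1/10$. Expanding the transform in powers of $1/s$ gives $|g_{q_iq_j}-1|\le\eu^{0.4}-1<1$ on $[0,1]$. So again $\phi_{ij}\ge0$.

In both cases, $g_{p_j}$ is nonincreasing on $[0,1]$ and nonnegative at $t=1$. This completes the induction and proves (b).

In case (a), we have shown that $2\sum_j\omega_j\sin\omega_jt$ is admissible. By concavity, it is at least $2t\sum_j\omega_j\sin\omega_j$. Lemmas~\ref{lem:comparison} and~\ref{lem:front} give $\sum_j\omega_j\sin\omega_j\le b_0$. Moreover, $(\sin\omega_j)/\omega_j\ge1-\Omega^2/6\ge(1+\Omega^2/3)^{-1}$, since $\Omega^2<3$. Therefore, $\sum_j\omega_j^2\le b_0(1+\Omega^2/3)\le b_0+3\Omega^2/4$. Subtracting $\Omega^2$ gives the second inequality.
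\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:hinf}]
Let $m=\inf_\omega|D(\iu\omega)|$. By Lemma~\ref{lem:structure}(a,b), the polynomial $P/(s^2+\Omega^2)$, of degree $n$, reaches the modulus $2m/\Omega^2$ between any two consecutive zeros. Lemmas~\ref{lem:cheb} and~\ref{lem:budget}(a), followed by the weighted arithmetic--geometric mean inequality, give
\begin{displaymath}
 m\le8\cdot\frac{\Omega^2}{8}\left(\frac{b_0-\Omega^2/4}{n}\right)^{n/2}\le8\left(\frac{b_0}{n+2}\right)^{n/2+1}.
\end{displaymath}
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:chain}]
For the plants~\eqref{eq:class}, stage $j$ has the error equation~\eqref{eq:error} with $\norm{\kappa(\xi,t)}\le\gamma h_j^n|\xi_1|$. Take $h_j=h/N$ and the gain of Theorem~\ref{thm:main}(ii). If $\gamma(h/N)^n<\mu_n/K$, every stage is ISS, uniformly in the initial time. Since $e^0=0$, induction on $j$ shows that all errors tend to zero. Enlarging $K$ gives the upper bound.

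Conversely, any chain has a stage with $h_j\ge h/N$. Take $\varphi_n(y,u)=\gamma uy$, and let the plant and all earlier stages be identically zero. Stage $j$ then obeys~\eqref{eq:error} with $w=0$ and $\kappa(\xi,t)=v(t)\xi_1\en$. A suitable input realizes any $v$ with $\norm{v}_\infty\le\gamma h_j^n$. The choice $v=0$ forces $L^j$ to be stabilizing, and Theorem~\ref{thm:main}(i) then forces $\gamma h_j^n\le K\mu_n$.

For $N^\star$, use Theorem~\ref{thm:main}(iii) and $v=l_n^\star$. The asymptotic formulas follow from $(Kn)^{1/n}\to1$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:front}]
(i) We have $d\alpha=a+O(1/n)$, which is less than $a_0$ for large $n$. Proposition~\ref{prop:estimate} and Lemma~\ref{lem:front} give $dc^2\ge B(a)-K/n$, where $B(a)>0$. For $\rho=a/n+d^{-2}$, it follows that
\begin{displaymath}
 d(\alpha-\rho)c^n=\frac{c^n}{d}\ge\frac{1}{K_a}\left(\frac{B(a)}{n}\right)^{n/2+1}.
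\end{displaymath}
Apply~\eqref{eq:resolvent} and Lemma~\ref{lem:small}, and enlarge $K_a$.

(ii) Pass to a subsequence along which $n\gamma_m^{2/n}$ tends to its upper limit $b$, which is finite by Theorem~\ref{thm:main}(i). Consider
\begin{displaymath}
 \Phi_n(s)=s^{-n}F(s)=\eu^s+\sum_{j=1}^nl_js^{-j}\;.
\end{displaymath}
For $0<y\le1$, Lemmas~\ref{lem:structure}(b) and~\ref{lem:budget}(a) give
\begin{displaymath}
 \sum_{j\ge0}l_{2j}y^{-2j}\le y^{-n}E(y)=y^2Q(y)\prod_j\left(1+\omega_j^2/y^2\right)\le K\eu^{K/y^2}\;.
\end{displaymath}
Since $0<l_{2j+1}\le2l_{2j}$, the functions $\Phi_n$ are uniformly bounded on compact subsets of $\mathbb C\setminus\{0\}$. By Montel's theorem, a further subsequence converges there locally uniformly to some $\Phi$, with $\Phi(1)\ge\eu$. We compare two estimates of $\Phi(y)$ as $y\downarrow0$.

For the lower estimate, put $c^n=\gamma_m/(3\pi^2)$, so that $nc^2\to b$. For large $n$ we have $\omega_*<\pi$, and~\eqref{eq:vM} gives $M\ge c^n$. By~\eqref{eq:gaps}, Lemma~\ref{lem:cheb} applies to $P_1$ with this $c$. Since $F(y)\ge E(y)\ge\pi^{-2}y^2P_1(y)$, the first inequality in~\eqref{eq:cheb} gives, in the limit,
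\begin{equation}\label{eq:lower}
 \Phi(y)\ge\pi^{-2}y^2\eu^{b/y^2}\;,\quad0<y\le1\;.
\end{equation}

For the upper estimate, choose $0<r\le1/10$ such that $\Phi$ has no zeros on $|s|=r$. By the argument principle, there is an integer $m$ such that, for large $n$, $D$ has exactly $n+m$ roots in $|s|<r$. Denote them by $-\alpha_j+\iu\nu_j$, let $p$ be the corresponding monic polynomial, and set
\begin{displaymath}
 \hat a_n=\sum_j\alpha_j\ge\frac{(n+m)a}{n}\;,\quad\hat b_n=\frac12\sum_j\nu_j^2\;,\quad\vartheta=\eu^{-r}\cos r\;.
\end{displaymath}
By~\eqref{eq:kp}, $k_p(t)\ge\vartheta(\hat a_n+2\hat b_nt)$. Lemmas~\ref{lem:budget}(b), \ref{lem:comparison} and~\ref{lem:front} imply that $\vartheta\hat a_n\le a_0$ and $\vartheta\hat b_n\le B(\vartheta\hat a_n)$. Hence,
\begin{displaymath}
 \vartheta a\le a_0\quad\text{and}\quad\limsup_{n\to\infty}\hat b_n\le B(\vartheta a)/\vartheta\;.
\end{displaymath}
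For $0<y\le1$, Lemma~\ref{lem:structure}(d) and $p(1)\ge1$ give $F(y)/p(y)\le F(1)/p(1)\le\Phi_n(1)\le K$. Moreover, $p(y)\le y^{n+m}\exp(\hat a_n/y+\hat b_n/y^2)$. Passing to the limit, we obtain
\begin{equation}\label{eq:upper}
 \Phi(y)\le Ky^m\exp\left(\frac{a_0}{\vartheta y}+\frac{B(\vartheta a)}{\vartheta y^2}\right),\quad0<y\le1\;.
\end{equation}
Letting $y\downarrow0$ in~\eqref{eq:lower} and~\eqref{eq:upper} gives $b\le B(\vartheta a)/\vartheta$. Only countably many radii $r$ are excluded, so we may let $r\downarrow0$. Then $\vartheta\to1$, and we conclude that $a\le a_0$ and $b\le B(a)$.
\end{proof}

\end{document}
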